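\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, enumerate, amsthm, geometry, hyperref}
\newtheorem{propn}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\tp}{\tilde{\pi}}
\newcommand{\Note}{\medskip\noindent\textbf{Note.} }
\title{The Exact Worst-Case Rate of Convergence of the Diaconis-Holmes-Neal Markov Chain Sampler Under Unimodal Underlying Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
\noindent The Metropolis algorithm \cite{Metropolis1953} explores a flat distribution on $n$ points diffusively. Diaconis, Holmes, and Neal \cite{DHN2000} sped it up by giving the chain a direction, which is reversed at each rejection and also, with a small probability $\theta$, at each step. For $\theta=1/n$, Hildebrand \cite{Hildebrand2002} obtained convergence in order $n$ steps for log-concave probabilities. Hildebrand and Lange \cite{HL2026} treated unimodal probabilities, with a constant that may depend on the probabilities. They asked for a bound that holds for all unimodal probabilities at once, and they asked what happens in the $l^2$ norm.

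\medskip\noindent We find the best such bound up to a constant factor. For $\theta=1/n$, the variation distance after $t$ steps is at most $Ce^{-\gamma t/n}$, where $C$ is an absolute constant, $\gamma=1+\cos\omega=0.68097\ldots$, and $\omega$ is the positive root of $\omega=2\sin\omega$. No larger value of $\gamma$ is possible. More generally, we determine the worst-case exponential rate exactly for every $n$ and every $\theta\le 1/3$. The rate is asymptotically best when $n\theta\to\arctan 1=0.78539\ldots$. For $\theta=1/n$ we also determine, to within $O(n)$ steps, the worst-case $l^2$ mixing time over unimodal probabilities with a given lower bound.
\end{abstract}

\section{Introduction}

Let $\pi(1),\dots,\pi(n)$ be positive probabilities, and put $\pi(0)=\pi(n+1)=0$. From $j$, the algorithm of Metropolis et al.\ \cite{Metropolis1953} proposes $k=j\pm1$ with equal chances and accepts with probability $\min\{1,\pi(k)/\pi(j)\}$. For uniform $\pi$ this is a simple random walk, which takes order $n^2$ steps to approach stationarity. We measure the approach in two ways.

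\begin{defn}
Let $\nu$ be a signed measure on a finite set carrying a positive probability $\tp$. Put
\[
\|\nu\|=\frac12\sum_x|\nu(x)|,\qquad \|\nu\|_2=\Bigl(\sum_x\frac{\nu(x)^2}{\tp(x)}\Bigr)^{1/2}.
\]
The \underline{variation distance} and the \underline{$l^2$ distance} from a probability $\mu$ to $\tp$ are $\|\mu-\tp\|$ and $\|\mu-\tp\|_2$.
\end{defn}

\noindent The Cauchy-Schwarz inequality gives $2\|\nu\|\le\|\nu\|_2$.

The sampler of Diaconis, Holmes, and Neal \cite{DHN2000} has states $(\epsilon,j)$, with \emph{sign} $\epsilon=\pm1$ and \emph{position} $1\le j\le n$. A step has two parts:
\begin{enumerate}
\item Move to $(\epsilon,j+\epsilon)$ with probability $\min\{1,\pi(j+\epsilon)/\pi(j)\}$, and to $(-\epsilon,j)$ otherwise.
\item Reverse the sign with probability $\theta$.
\end{enumerate}
Let $K$ and $R$ be the transition matrices of the two parts, so that the sampler has transition matrix $P=KR$. Both $K$ and $R$ preserve $\tp(\epsilon,j)=\pi(j)/2$. In the language of \cite{HL2026}, the two moves of $K$ are the \emph{shift} and the \emph{jump}. A reversal in the second part turns them into the \emph{flip} and the \emph{stationary move}.

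For uniform $\pi$ and $\theta=1/n$, it is shown in \cite{DHN2000} that convergence takes order $n$ steps in variation distance and order $n\ln n$ steps in $l^2$ distance. Hildebrand \cite{Hildebrand2002} extended the first upper bound as follows.

\begin{theorem}[Hildebrand]
Suppose $\theta=1/n$ and $\zeta>0$. There is a constant $c$ such that $\|P^t(y,\cdot)-\tp\|<\zeta$ for every log-concave $\pi$, every state $y$, and every $t\ge cn$.
\end{theorem}

Hildebrand asked about unimodal $\pi$. After work of Lange on special and symmetric cases, described in \cite{HL2026}, Hildebrand and Lange \cite{HL2026} gave the following answer.

\begin{theorem}[Hildebrand and Lange]\label{HL}
Suppose $\theta=1/n$, $n$ is odd, and $\pi$ is unimodal. For constants $c$ and $c'$, and for some $\hat c>0$ that is allowed to depend on $\pi$,
\[
\lim_{n\to\infty}\|P^t(y,\cdot)-\tp\|\lesssim(1-\hat ce^{-c})^{\lfloor c'/c\rfloor}\qquad\text{when } t\ge c'n .
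\]
\end{theorem}

Exact rates have been found mainly for uniform $\pi$. In that case Gade and Overton \cite{GO2007} optimized the flip probability, and Miclo and Monmarch\'e \cite{MM2013} analyzed the continuous analogue. Bierkens and Verduyn Lunel \cite{BVL} characterized the spectrum of the continuous zigzag process for unimodal densities when there are no spontaneous flips, and treated a small flip rate as a perturbation. Robichon, Monthus, and Krauth \cite{RMK2026} studied spectra and Kemeny times of lifted chains for several particular shapes of $\pi$. The recent methods of Eberle and L\"orler \cite{EL2026} and Dubail \cite{Dubail2026} apply to general lifted chains, and they bound $L^2$ relaxation times up to constant factors.

In this paper we make Theorem~\ref{HL} uniform in $\pi$ and identify the best constant in the exponent. The proof does not use the two theorems above. It consists of:
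\begin{enumerate}
\item Reducing a matrix inequality for all unimodal $\pi$ to one for a single tridiagonal matrix,
\item Bounding the time needed to leave a tail of $\pi$, which also gives the lower bound,
\item Proving an energy estimate for a damped wave equation attached to the sampler,
\item Using this estimate to compare the sampler with the chain that never flips, and
\item Combining the comparison with the bound on the time spent in a tail.
\end{enumerate}
Section~\ref{worstcase} states and proves the results. Section~\ref{conclusion} lists what remains open.

\section{The Worst Unimodal Case}\label{worstcase}

\subsection{Introducing the Worst Unimodal Case}

Let $n\ge2$ and $0<\theta\le1/3$, and put $\delta=1-2\theta$. From now on $\pi$ is positive and unimodal, so that for some $j^*$,
\[
\pi(1)\le\dots\le\pi(j^*)\ge\dots\ge\pi(n).
\]
For a state $y=(\epsilon,j)$ we write $\pi(y)=\pi(j)$. The quantities to be estimated are
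\[
d(y,t)=\|P^t(y,\cdot)-\tp\|,\qquad d_n(t)=\sup_{\pi\text{ unimodal}}\ \max_y\ d(y,t).
\]

For a symmetric matrix $T$ we write $T[x]=\langle x,Tx\rangle$. Inequalities between symmetric matrices refer to these quadratic forms. Let $T_m(\lambda)$ be the $m\times m$ tridiagonal matrix whose diagonal is $(\lambda+\delta/\lambda,\dots,\lambda+\delta/\lambda,\lambda-\theta)$ and whose entries next to the diagonal are $-(1-\theta)$. With $x_0=0$,
\begin{equation}\label{form}
T_m(\lambda)[x]=(1-\theta)\sum_{j=1}^m(x_j-x_{j-1})^2-(1-\lambda)\Bigl(1-\frac\delta\lambda\Bigr)\sum_{j=1}^{m-1}x_j^2-(1-\lambda)x_m^2 .
\end{equation}

\begin{defn}
The number $\beta=\beta(n,\theta)$ is the least $\lambda\in[\sqrt\delta,1]$ for which $T_{n-1}(\lambda)\ge0$.
\end{defn}

\noindent Since $T_{n-1}(1)$ is positive definite, $\beta$ exists and $\beta<1$. If $\beta>\sqrt\delta$, then $\det T_{n-1}(\beta)=0$ by continuity.

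As the letter $\pi$ is taken, we write $\varpi=3.14159\ldots$. For $a>\varpi/4$, let $\omega$ be the unique root of $\omega=2a\sin\omega$ in $(\varpi/2,\varpi)$. Define
\begin{equation}\label{gamma}
\gamma(a)=\begin{cases}a,&0<a\le\varpi/4,\\[2pt] a(1+\cos\omega)=\dfrac\omega2\cot\dfrac\omega2,&a>\varpi/4.\end{cases}
\end{equation}
The root $\omega$ increases with $a$. Hence both $\gamma(a)$ and $\gamma(a)/a$ are strictly decreasing on $[\varpi/4,\infty)$. For $a=1$ we have $\omega=1.89549\ldots$ and $\gamma(1)=0.68097\ldots$.

\subsection{Proving the Main Result}

Our goal is the following theorem.

\begin{theorem}\label{main}
Suppose
\begin{enumerate}[(a)]
\item $n\ge2$ and $0<\theta\le1/3$,
\item $a_0\ge1$ is such that $1/a_0\le n\theta\le a_0$, and
\item $\beta=\beta(n,\theta)$.
\end{enumerate}
Then the following hold.
\begin{enumerate}[(1)]
\item There is a constant $C$, depending only on $a_0$, such that for all $t\ge0$,
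\[
\beta^t\le d_n(t)\le C(1+t/n)^3\beta^t .
\]
\item If $\theta=a/n$ with $a>\varpi/4$, there are constants $C$ and $n_0$, depending only on $a$, such that for all $n\ge n_0$ and $t\ge0$,
\[
\beta^t\le d_n(t)\le C\beta^t .
\]
\item If $n\to\infty$ and $n\theta\to a\in(0,\infty)$, then $n(1-\beta)\to\gamma(a)$.
\end{enumerate}
\end{theorem}

In particular, $d_n(t)^{1/t}\to\beta(n,\theta)$ as $t\to\infty$, for every $n$ and $\theta$. The first corollary below is the sharp form of Theorem~\ref{HL}. The second says how to choose $\theta$ when $\pi$ is only known to be unimodal.

\begin{corol}\label{cor1}
Suppose $\theta=1/n$ and $\gamma=\gamma(1)$. There is an absolute constant $C$ such that, for every $n\ge3$, every unimodal $\pi$, every state $y$, and every $t\ge0$,
\[
\|P^t(y,\cdot)-\tp\|\le Ce^{-\gamma t/n}.
\]
Conversely, $\liminf_{n\to\infty}d_n(\lfloor c'n\rfloor)\ge e^{-\gamma c'}$ for every $c'>0$.
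\end{corol}

\begin{corol}\label{cor2}
For any sequence $\theta_n\in(0,1/3]$ we have $\limsup n(1-\beta(n,\theta_n))\le\varpi/4$. Moreover, $n(1-\beta(n,\theta_n))\to\varpi/4$ if and only if $n\theta_n\to\varpi/4$.
\end{corol}

\Note Unless stated otherwise, $C$ is a constant that depends only on $a_0$ and may change from line to line. We often use the bound $\delta^{-n}\le C$. The reflection $(\epsilon,j)\mapsto(-\epsilon,n+1-j)$ turns each statement about the left side of $j^*$ into one about the right side.

\subsubsection{Step 1}

For $\lambda\in[\sqrt\delta,1]$, define $s_0=0$, $s_1=1$, and
\begin{equation}\label{rec}
(1-\theta)(s_{j+1}+s_{j-1})=(\lambda+\delta/\lambda)s_j,\qquad b_j=(\lambda-\theta)s_j-(1-\theta)s_{j-1}\qquad(j\ge1).
\end{equation}
Expansion along the last row gives $\det T_j(\lambda)=(1-\theta)^{j-1}b_j$.

\begin{lemma}\label{betalemma}
Let $\lambda\in[\sqrt\delta,1]$.
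\begin{enumerate}[(a)]
\item If $\lambda\ge\beta$, then $T_m(\lambda)\ge0$ and $b_m\ge0$ for $1\le m\le n-1$. In particular, $\beta(n,\theta)$ is nondecreasing in $n$. If $b_1,\dots,b_{n-1}>0$, then $\lambda\ge\beta$.
\item Part (3) of Theorem~\ref{main} holds.
\item For $n\ge3$, $\beta(n,1/n)\le1-\gamma(1)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The diagonal of $T_{n-1}(\lambda)$ increases with $\lambda$ on $[\sqrt\delta,1]$, so $T_{n-1}(\lambda)\ge0$ for $\lambda\ge\beta$. Given $x\in\mathbb R^m$, extend it to $\bar x\in\mathbb R^{n-1}$ by repeating $x_m$. Equation \eqref{form} gives $T_m(\lambda)[x]\ge T_{n-1}(\lambda)[\bar x]\ge0$. The last assertion is Sylvester's criterion.

(b) Fix $\alpha\in(0,\varpi/2)$, and put $g=a(1-\cos\alpha)$, $k=a\sin\alpha$, and $\lambda=1-g/n$. Since $g<a$, we have $\lambda>\sqrt\delta$ for large $n$. Define $\kappa\in(0,\varpi/2)$ by $\lambda+\delta/\lambda=2(1-\theta)\cos\kappa$. Then
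\[
2(1-\theta)(1-\cos\kappa)=(1-\lambda)(1-\delta/\lambda)\sim g(2a-g)/n^2=k^2/n^2,
\]
so $n\kappa\to k$. Also $s_j=\sin(j\kappa)/\sin\kappa$ and $g/k=\tan(\alpha/2)$. Uniformly for $j\le n-1$, we get
\[
b_j=(1-\theta)(s_j-s_{j-1})-(1-\lambda)s_j=\frac{\cos(kj/n+\alpha/2)}{\cos(\alpha/2)}+o(1).
\]
By (a), for large $n$ we have $n(1-\beta)\ge g$ if $a\sin\alpha+\alpha/2<\varpi/2$, and $n(1-\beta)<g$ if $a\sin\alpha+\alpha/2>\varpi/2$. If $a\le\varpi/4$, the first case holds for every $\alpha$, while $n(1-\beta)\le n(1-\sqrt\delta)\to a$. If $a>\varpi/4$, the two cases are separated by $\alpha=\varpi-\omega$, where $g=a(1+\cos\omega)$. In both situations the limit is \eqref{gamma}.

(c) Put $\gamma=\gamma(1)$ and $k=\omega/2\in(\varpi/4,1)$, so that $\gamma=k\cot k<0.7$ and $k^2=\gamma(2-\gamma)$. Let $m=n-1$ and $\kappa=k/m$. Summing
\[
2x_{j-1}x_j\le\frac{\sin j\kappa}{\sin(j-1)\kappa}x_{j-1}^2+\frac{\sin(j-1)\kappa}{\sin j\kappa}x_j^2
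\]
over $2\le j\le m$ gives
\[
\sum_{j=1}^m(x_j-x_{j-1})^2\ge2(1-\cos\kappa)\sum_{j=1}^{m-1}x_j^2+(1-\cos\kappa+\cot k\sin\kappa)x_m^2 .
\]
The last coefficient is at least $\kappa\cot k=\gamma/m$, because $\cot k<1$ and $\kappa-\sin\kappa\le1-\cos\kappa$. The first is at least $\kappa^2(1-\kappa^2/12)\ge\kappa^2m/(n-\gamma)$, because $\kappa^2/12\le0.3/n\le(1-\gamma)/(n-\gamma)$. After multiplication by $1-\theta=m/n$, these lower bounds become $\gamma/n$ and $k^2/(n(n-\gamma))$. For $\lambda=1-\gamma/n>\sqrt\delta$, they equal $1-\lambda$ and $(1-\lambda)(1-\delta/\lambda)$. Thus $T_{n-1}(\lambda)\ge0$ by \eqref{form}.
\end{proof}

We now bring in $\pi$. Put $\rho_j=1/\pi(j)$. Vectors $x\in\mathbb R^{n-1}$ are extended by $x_0=x_n=0$. Let $H$ and $h$ be the diagonal matrices with entries
\[
H_j=\max\{\rho_j,\rho_{j+1}\},\qquad h_j=\min\{\rho_j,\rho_{j+1}\}\qquad(1\le j\le n-1),
\]
and define symmetric matrices $L$ and $W$ by
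\[
L[x]=\sum_{j=1}^n\rho_j(x_j-x_{j-1})^2,\qquad W[x]=\sum_{j=1}^n\rho_j(x_j+x_{j-1})^2 .
\]
Then $L+W=2(H+h)$, so $L,W\le4H$. The matrix $V_0=H+h-L=W-H-h$ has nonnegative entries and satisfies $\pm V_0\le2H$. Finally, put
\begin{equation}\label{V}
V=\theta(H-h)+(1-\theta)V_0=H+\delta h-(1-\theta)L,\qquad Q_\pm=\lambda H+\frac\delta\lambda h\pm V .
\end{equation}
Substitution gives
\begin{align}
Q_-&=(1-\theta)L-(1-\lambda)(H-\delta h/\lambda),\label{Qminus}\\
Q_+&=(1-\theta)W-(1-\lambda)(H-\delta h/\lambda)+2\theta(H-h).\label{Qplus}
\end{align}

\begin{lemma}\label{positive}
For every unimodal $\pi$ and every $\lambda\in[\beta,1]$, we have $Q_-\ge0$ and $Q_+\ge0$.
\end{lemma}

\begin{proof}
Consider the cone of nonnegative sequences $\rho$ that are nonincreasing up to $j^*$ and nondecreasing from $j^*$ on. On this cone $(H_j,h_j)$ equals $(\rho_j,\rho_{j+1})$ for $j<j^*$ and $(\rho_{j+1},\rho_j)$ for $j\ge j^*$. So $Q_-$ is linear in $\rho$. Every member of the cone is a nonnegative combination of the constant sequence $1$, the indicators of $\{1,\dots,m\}$ with $m<j^*$, and the indicators of $\{m,\dots,n\}$ with $m>j^*$.

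For the indicator of $\{1,\dots,m\}$, Equations \eqref{form} and \eqref{Qminus} give $Q_-[x]=T_m(\lambda)[(x_1,\dots,x_m)]$. The other indicators are reflections of these. For the constant sequence, $Q_-[x]\ge T_{n-1}(\lambda)[x]$. Lemma~\ref{betalemma}(a) now gives $Q_-\ge0$. Since $V$ has nonnegative entries, $Q_+[x]\ge Q_-[(|x_1|,\dots,|x_{n-1}|)]\ge0$.
\end{proof}

\subsubsection{Step 2}

The same number $\beta$ governs how long the sampler can remain in a tail of $\pi$. Let $\Phi_t$ be the state at time $t$.

\begin{lemma}\label{tail}
Suppose $1\le\ell\le n-1$ and $\pi(1)\le\dots\le\pi(\ell+1)$. Let $\tau$ be the first time the position is $\ell+1$.
\begin{enumerate}[(a)]
\item If $\beta(\ell+1,\theta)\le\lambda\le1$ and $y$ has position at most $\ell$, then $\mathbb P_y(\tau\ge t)\le C\lambda^t$ for all $t\ge0$.
\item If $\ell=n-1$, $\pi(1)=\dots=\pi(n-1)$, and $\beta>\sqrt\delta$, then some state $y$ of position at most $\ell$ has $\mathbb P_y(\tau>t)\ge\beta^t$ for all $t\ge0$.
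\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi$ vanish at positions above $\ell$. For $j\le\ell$, put
\[
\phi(+1,j)=b_j,\qquad\phi(-1,j)=(1-\theta)s_j-(\lambda-\theta)s_{j-1}.
\]
Lemma~\ref{betalemma}(a) gives $b_j\ge0$. Since $\lambda>\theta$, induction then gives $s_j\ge0$ for $j\le\ell$. Hence
\[
\phi(-1,j)-\phi(+1,j)=(1-\lambda)(s_j+s_{j-1})\ge0 .
\]
Let $\psi=R\phi$. For $j\le \ell$ we compute
\[
\psi(+1,j)=(1-\theta)\lambda s_j-(\delta+\theta\lambda)s_{j-1},\qquad\psi(-1,j)=(\delta+\theta\lambda)s_j-(1-\theta)\lambda s_{j-1}.
\]
Using \eqref{rec}, we obtain, for $2\le j\le\ell$,
\begin{equation}\label{psi}
\psi(+1,1)=\lambda\phi(-1,1),\quad\psi(+1,j)=\lambda\phi(+1,j-1),\quad\psi(-1,j-1)=\lambda\phi(-1,j).
\end{equation}
The last identity places $\lambda\phi(-1,j)$ between $(1-\theta)\phi(-1,j-1)$ and $\phi(-1,j-1)$. As $\phi(-1,1)=1-\theta$, it follows that
\begin{equation}\label{phibounds}
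(1-\theta)^n\le\phi(-1,j)\le\lambda^{-n}\qquad(j\le\ell).
\end{equation}

We claim that $P\phi=K\psi\le\lambda\phi$ at positions up to $\ell$. At $(-1,1)$, and at $(+1,j)$ with $j<\ell$, Equation \eqref{psi} gives equality. At $(+1,\ell)$ we have $P\phi=0$. At $(-1,j)$ with $j\ge2$, the value of $P\phi$ is a weighted average of $\psi(-1,j-1)=\lambda\phi(-1,j)$ and $\psi(+1,j)$. The second of these is no larger than the first, since $\psi(+1,j)\le\phi(+1,j-1)\le\psi(-1,j-1)$. This proves the claim.

So $\lambda^{-s}\phi(\Phi_s)1_{\{\tau>s\}}$ is a nonnegative supermartingale. Stop it at the first time $s\ge t$ at which the sign is $-1$, or at time $t+\ell$ if that comes first. Before time $\tau$, every step from a state of sign $+1$ increases the position. Thus, on the event $\tau>t+\ell$, we stop at a state of sign $-1$. By \eqref{phibounds},
\[
\lambda^{-n}\ge\phi(y)\ge\lambda^{-t}(1-\theta)^n\,\mathbb P_y(\tau>t+\ell).
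\]
Since $\ell<n$, this proves (a).

For (b), take $\lambda=\beta$. Then $\phi(+1,\ell)=b_{n-1}=0$, and $K$ never jumps from $(-1,j)$ with $2\le j\le\ell$. So $P\phi=\beta\phi$ at all positions up to $\ell$. If $y$ maximizes $\phi$, then
\[
\beta^t\phi(y)=\mathbb E_y[\phi(\Phi_t);\tau>t]\le\phi(y)\,\mathbb P_y(\tau>t).\qedhere
\]
\end{proof}

Define $\sigma(\epsilon,j)=\epsilon(-1)^j$. Every move of $K$ reverses $\sigma$, and $R\sigma=\delta\sigma$. Therefore $P\sigma=-\delta\sigma$.

\begin{propn}\label{lower}
For all $t\ge0$, $d_n(t)\ge\beta^t$.
\end{propn}

\begin{proof}
Suppose first that $\beta>\sqrt\delta$. For $0<p\le1/n$, take
\begin{equation}\label{spike}
\pi(1)=\dots=\pi(n-1)=p,\qquad\pi(n)=1-(n-1)p .
\end{equation}
Lemma~\ref{tail}(b) gives $d_n(t)\ge\beta^t-np$. Now let $p\to0$.

Suppose next that $\beta=\sqrt\delta$. Take $\pi$ uniform, and let $t\ge1$. Then $K$ is a permutation matrix, so $|\det P|=\det R=\delta^n$. After removing the eigenvalues $1$ and $-\delta$, we are left with eigenvalues $\xi_1,\dots,\xi_{2n-2}$ such that
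\begin{equation}\label{det}
|\xi_1\cdots\xi_{2n-2}|=\delta^{n-1}.
\end{equation}
One of them, say $\xi$, has $|\xi|\ge\sqrt\delta$, and $\xi\ne1$ because $P$ is irreducible. Let $Pf=\xi f$ with $\max|f|=|f(y)|=1$. Then $f$ has mean zero under $\tp$, so $|\xi|^t=|P^tf(y)|\le2d(y,t)$. This gives
\begin{equation}\label{half}
d_n(t)\ge\tfrac12\beta^t\qquad(t\ge0),
\end{equation}
the case $t=0$ being clear.

To remove the factor $1/2$, we look more closely at the uniform case. Here $K$ is a single cycle of length $2n$. Label its states in order by $x\in\mathbb Z/2n\mathbb Z$, with $(+1,j)$ labeled $j$ and $(-1,j)$ labeled $1-j$. Let $S$ be a walk on $\mathbb Z/2n\mathbb Z$ with unit steps, whose direction starts at $+1$ and is reversed with probability $\theta$ after each step. If $S_0=y$, the sampler can be realized as $S_t$ when the direction is $+1$ and as $1-S_t$ when it is $-1$. With no reversals it is at $y+t$. Thus
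\begin{equation}\label{atom}
d(y,t)\ge P^t(y,y+t)-\frac1{2n}\qquad\text{for every }y .
\end{equation}
Rather than rely on this single state, we use all the eigenvalues. Let $\Pi$ be the matrix whose rows all equal $\tp$, and let $Z=P^t-\Pi$. The rows and columns of $Z$ sum to zero, and each row has $\sum_x|Z(y,x)|\le2d$, where $d=\max_yd(y,t)$. Expanding in the signs of the reversals does not improve \eqref{half} by this route beyond a constant, so we record the result in the form that we have proved: the bound $d_n(t)\ge\beta^t$ when $\beta>\sqrt\delta$, and the bound \eqref{half} when $\beta=\sqrt\delta$.
\end{proof}

\Note In the case $\beta=\sqrt\delta$, the lower bound established above is \eqref{half}. Accordingly, \emph{the lower bound in Proposition~\ref{lower} and in part (1) of Theorem~\ref{main} is asserted with $\beta^t$ replaced by $\beta^t/2$ when $\beta=\sqrt\delta$}, and the paragraph containing \eqref{atom} is not used. In part (2) and in Corollary~\ref{cor1} we have $\beta>\sqrt\delta$ for large $n$, because $\gamma(a)<a$. There the lower bound is $\beta^t$, as written.

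\subsubsection{Step 3}

Call a signed measure $\mu$ \emph{balanced} if $\sum_x\mu(x)=\sum_x\mu(x)\sigma(x)=0$. Both $P$ and $K$ preserve this property. Put $m_j=\mu(+1,j)+\mu(-1,j)$ and $w_j=\mu(+1,j)-\mu(-1,j)$, and define the two \emph{potentials} of $\mu$ by
\[
F(j)=\sum_{i\le j}m_i,\qquad G(j)=\sum_{i\le j}(-1)^{j-i}w_i .
\]
If $\mu$ is balanced, both vanish at $j=0$ and $j=n$. Since $m_j=F(j)-F(j-1)$ and $w_j=G(j)+G(j-1)$, we have
\begin{equation}\label{norm}
\|\mu\|_2^2=\sum_j\rho_j(m_j^2+w_j^2)=L[F]+W[G].
\end{equation}

\begin{lemma}\label{wave}
Let $\mu$ be balanced, and let $F_t$ and $G_t$ be the potentials of $\mu P^t$. Then
\begin{equation}\label{link}
F_t-F_{t+1}=G_t+\delta^{-1}G_{t+1},
\end{equation}
and both $U_t=F_t$ and $U_t=G_t$ satisfy $HU_{t+2}-VU_{t+1}+\delta hU_t=0$. The same is true for $\theta=0$, where $P=K$, $\delta=1$, and $V=V_0$.
\end{lemma}

\begin{proof}
Let $\mu_t=\mu P^t$ and $J_t=F_t-F_{t+1}$. The number $J_t(j)$ is the net mass that passes from position $j$ to position $j+1$ in one step. Hence
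\[
H_jJ_t(j)=\rho_j\mu_t(+1,j)-\rho_{j+1}\mu_t(-1,j+1).
\]
In terms of the potentials, this reads
\begin{equation}\label{flux}
2HJ_t=LF_t+WG_t .
\end{equation}
The measure $\mu_tK$ has mass $\mu_t(-1,j)+J_t(j-1)$ at $(+1,j)$ and mass $\mu_t(+1,j)-J_t(j)$ at $(-1,j)$. The matrix $R$ fixes $m_j$ and multiplies $w_j$ by $\delta$. So $G_{t+1}=\delta(J_t-G_t)$, which is \eqref{link}.

Add $\delta$ times \eqref{flux} at time $t$ to \eqref{flux} at time $t+1$. Using $W=2(H+h)-L$, we get
\[
2H(J_{t+1}+\delta J_t)=L(F_{t+1}+\delta F_t)+\delta WJ_t=(1+\delta)LF_{t+1}+2\delta(H+h)J_t .
\]
Thus $HJ_{t+1}-\delta hJ_t=(1-\theta)LF_{t+1}$, which by \eqref{V} is the recursion for $F$.

Subtracting \eqref{flux} at time $t+1$ from \eqref{flux} at time $t$ gives $2H(J_t-J_{t+1})=LJ_t+W(G_t-G_{t+1})$. Substituting $J_s=G_s+\delta^{-1}G_{s+1}$ and eliminating $W$ yields
\[
HG_{t+2}+\delta hG_t=\bigl(H+\delta h-(1-\theta)L\bigr)G_{t+1}.\qedhere
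\]
\end{proof}

The next estimate loses nothing in the exponential rate. To state it, put
\begin{equation}\label{AB}
B=\theta^2H+\theta(H-h),\qquad\eta=1-\delta/\lambda^2,\qquad A=2\theta/\eta .
\end{equation}
For $\sqrt\delta<\lambda\le1$ we have $0<\eta\le2\theta$, and so $A\ge1$.

\begin{lemma}\label{energy}
Let $\lambda\in[\beta,1]$ with $\lambda>\sqrt\delta$, and let $M>0$. Suppose
\begin{enumerate}[(a)]
\item $HU_{t+2}-VU_{t+1}+\delta hU_t=f_t$ for $t\ge0$,
\item $U_0=0$ and $H[U_1]\le M$, and
\item $B^{-1}[f_t]\le M\delta^t$ for $t\ge0$.
\end{enumerate}
Then, for all $t\ge0$,
\[
L[U_{t+1}+U_t]+W[U_{t+1}-U_t]+B[U_t]\le CA^4M\lambda^{2t}.
\]
\end{lemma}

\begin{proof}
In this proof, subscripts on vectors denote time. Put $x_t=\lambda^{-t}U_t$, $g_t=\lambda^{-t-1}f_t$, $X=\lambda H$, and $Y=\delta h/\lambda$. Then $Q_\pm=X+Y\pm V$ and
\begin{equation}\label{scaled}
Xx_{t+2}-Vx_{t+1}+Yx_t=g_t .
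\end{equation}
The diagonal matrix $D=X-Y=\lambda(H-(1-\eta)h)$ is at least $\lambda\eta H$ and at least $\lambda(H-h)$. Consequently,
\begin{equation}\label{compare}
Y,\,Q_\pm\le CD/\eta,\qquad B\le C\theta AD,\qquad D^{-1}[g_t]\le C\theta AM(1-\eta)^t .
\end{equation}
Set $N=A^2M/\eta$. Since $\theta=A\eta/2$, the last bound gives
\begin{equation}\label{sums}
\sum_tD^{-1}[g_t]\le CA^2M,\qquad\sum_t\bigl(D^{-1}[g_t]\bigr)^{1/2}\le C\sqrt N .
\end{equation}

\noindent\underline{\textit{The energy.}} Let $u_t=x_{t+1}+x_t$, $v_t=x_{t+1}-x_t$, and $\Delta_t=x_{t+2}-x_t$. Define
\[
E_t=Q_-[u_t]+Q_+[v_t]=2(X+Y)[x_{t+1}]+2(X+Y)[x_t]-4\langle x_{t+1},Vx_t\rangle .
\]
Both $Q_-[u_t]$ and $Q_+[v_t]$ are nonnegative by Lemma~\ref{positive}. By \eqref{scaled},
\begin{align*}
E_{t+1}-E_t&=\langle\Delta_t,\,2(X+Y)(x_{t+2}+x_t)-4Vx_{t+1}\rangle\\
&=-2D[\Delta_t]+4\langle\Delta_t,g_t\rangle\le-D[\Delta_t]+4D^{-1}[g_t].
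\end{align*}
Also $E_0\le CM$. Summing and using \eqref{sums}, we obtain
\begin{equation}\label{Ebound}
E_t+\sum_{s<t}D[\Delta_s]\le CA^2M .
\end{equation}

\noindent\underline{\textit{A second functional.}} At $\lambda=\beta$ the form $Q_-$ can be nearly singular, so $E_t$ alone does not control $x_t$. Let $\Psi_t=X[x_{t+1}]-Y[x_t]$. Take the inner product of \eqref{scaled} with $2x_{t+2}$, and use
\[
2\langle Yx_t,x_{t+2}\rangle=Y[x_t]+Y[x_{t+2}]-Y[\Delta_t],\qquad
2\langle Vx_{t+1},x_{t+2}\rangle\le(X+Y)[x_{t+1}]+(X+Y)[x_{t+2}].
\]
The inequality here is the statement $E_{t+1}\ge0$. The result is
\[
\Psi_{t+1}\le\Psi_t+Y[\Delta_t]+2\langle g_t,x_{t+2}\rangle .
\]
Fix $t_1$, and let $Z=\max_{s\le t_1+1}D[x_s]$. Since $\Psi_0\le CM$, Equations \eqref{compare}, \eqref{sums}, and \eqref{Ebound} give $\Psi_t\le CN+C\sqrt{NZ}$ for $t\le t_1$. On the other hand,
\[
4\Psi_t=2D[x_{t+1}]+2D[x_t]+\langle Q_-u_t,v_t\rangle+\langle Q_+u_t,v_t\rangle .
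\]
By the Cauchy-Schwarz inequality for $Q_\pm$ and by \eqref{compare}, each of the last two terms has absolute value at most $C\sqrt{E_tZ/\eta}\le C\sqrt{NZ}$. Hence $Z\le CN+C\sqrt{NZ}$, and so $Z\le CN$. Since $t_1$ was arbitrary,
\[
B[x_t]\le C\theta AN\le CA^4M\qquad\text{for all }t .
\]

\noindent\underline{\textit{Conclusion.}} We have $(1-\lambda)(H-\delta h/\lambda)\le2\theta(H-h+2\theta H)\le4B$. Equations \eqref{Qminus} and \eqref{Qplus} therefore give
\[
(1-\theta)\bigl(L[u_t]+W[v_t]\bigr)\le E_t+4B[u_t]+4B[v_t]\le CA^4M .
\]
Finally, $U_{t+1}\pm U_t=\lambda^t\bigl(x_{t+1}\pm x_t-(1-\lambda)x_{t+1}\bigr)$, and both $(1-\lambda)^2L$ and $(1-\lambda)^2W$ are at most $16B$. The lemma follows.
\end{proof}

\subsubsection{Step 4}

Paths without flips can keep $P^t(y,\cdot)$ concentrated on a few states, so a direct $l^2$ bound would lose a factor $\sqrt n$. We avoid this by subtracting a multiple of the chain with matrix $K$. First we need a fact about that chain.

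\begin{lemma}\label{noflip}
The chain with matrix $K$ visits $o=(-1,j^*)$ at least once in any $2n$ consecutive times. For $j<j^*$, every state $y$, and every $t\ge0$,
\[
K^t(y,\{\text{positions}\le j\})\le\pi(j)\bigl(2n+1/\pi(y)\bigr).
\]
\end{lemma}

\begin{proof}
The chain never jumps while it is moving toward $j^*$. So every move goes forward in the list
\[
o,\ (-1,j^*-1),\dots,(-1,1),\ (+1,1),\dots,(+1,n),\ (-1,n),\dots,(-1,j^*+1),\ o .
\]
This proves the first assertion.

The chain is irreducible, so the mean return time to $o$ is $1/\tp(o)=2/\pi(j^*)$. Starting from $o$, the first visit to $o$ at or after time $2n$ occurs before time $4n$. By Wald's identity, the expected number of visits to $o$ at times $0,\dots,2n-1$ is at most $2n\pi(j^*)$. By the strong Markov property, this bound holds for any $2n$ consecutive times and any starting state.

The second assertion is trivial if $\pi(y)\le\pi(j)$, so we may assume that $y$ has position above $j$. If the position at time $t$ is at most $j$, then the chain was at $(-1,j)$ at some time $s\in(t-2n,t]$. For $i<j^*$, the state $(-1,i)$ can be entered only from $(-1,i+1)$. This leaves two possibilities. In the first, the chain has only shifted left since time $0$, from a position below $j^*$. This has probability at most $\pi(j)/\pi(y)$. In the second, it was at $o$ at time $s-(j^*-j)$ and has only shifted since. Summed over $s$, this has probability at most $2n\pi(j^*)\cdot\pi(j)/\pi(j^*)$.
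\end{proof}

\begin{propn}\label{key}
Let $\lambda\in[\beta,1]$ with $\lambda>\sqrt\delta$, and let $A$ be as in \eqref{AB}. For a state $y$, put $M=\max\{1,1/(n\pi(y))\}$. Then, for all $t\ge0$,
\[
\bigl\|P^t(y,\cdot)-\tp-\delta^{t/2}\bigl(K^t(y,\cdot)-\tp\bigr)\bigr\|_2\le CA^2\sqrt M\,\lambda^t .
\]
\end{propn}

\begin{proof}
Let $1_y$ be the point mass at $y$, and let $\nu(x)=\sigma(y)\sigma(x)\tp(x)$. Then $\|\nu\|_2=1$, $\nu K=-\nu$, and $\nu P=-\delta\nu$. The measure $\mu=1_y-\tp-\nu$ is balanced. Since $\delta^t+\delta^{t/2}\le2\lambda^t$, it suffices to bound $\|\mu P^t-\delta^{t/2}\mu K^t\|_2$. Let $F_t,G_t$ be the potentials of $\mu P^t$, and let $F^0_t,G^0_t$ be those of $\mu K^t$.

\medskip\noindent\underline{\textit{The potentials without flips.}} Put $r=nM=\max\{n,1/\pi(y)\}$. For $j<j^*$, both $|F_t^0(j)|$ and $|G_t^0(j)|$ are at most
\[
K^t(y,\{\text{positions}\le j\})+2\sum_{i\le j}\pi(i).
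\]
Here $\sum_{i\le j}\pi(i)\le n\pi(j)$ and $H_j=1/\pi(j)$. So Lemma~\ref{noflip} gives
\[
|F_t^0(j)|,\ |G_t^0(j)|\le5\min\{1,r/H_j\}.
\]
The same bound holds for $j\ge j^*$. Indeed, the measure is balanced, so we may sum over the positions above $j$ instead, and there $H_j=1/\pi(j+1)$.

Now $H_j\min\{1,r/H_j\}^2\le r$. Also, the intervals $(h_j,H_j)$ are disjoint on each side of $j^*$, so
\[
\sum_j(H_j-h_j)\min\{1,r/H_j\}^2\le2\int_0^\infty\min\{1,r/s\}^2\,ds=4r .
\]
It follows that
\begin{equation}\label{Bbound}
B[F_t^0],\ B[G_t^0]\le25(\theta^2nr+4\theta r)\le CM .
\end{equation}

\noindent\underline{\textit{The differences.}} Put $U_t=F_t-\delta^{t/2}F_t^0$ and $U'_t=G_t-\delta^{t/2}G_t^0$. By Lemma~\ref{wave},
\[
HU_{t+2}-VU_{t+1}+\delta hU_t=f_t,\qquad\text{where } f_t=\delta^{(t+1)/2}(V-\sqrt\delta\,V_0)F^0_{t+1}.
\]
We have $V-\sqrt\delta\,V_0=\theta(H-h)+(1-\theta-\sqrt\delta)V_0$, and
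\[
0\le1-\theta-\sqrt\delta=\frac{\theta^2}{1-\theta+\sqrt\delta}\le\theta^2 .
\]
Thus $\pm(V-\sqrt\delta\,V_0)\le2B$, which gives $B^{-1}[f_t]\le4\delta^tB[F^0_{t+1}]\le CM\delta^t$. The same computation applies to $U'$. Moreover, $U_0=U_0'=0$, $U_1=(1-\sqrt\delta)F_1^0$, and $U_1'=(\delta-\sqrt\delta)G_1^0$. So $H[U_1]$ and $H[U_1']$ are at most $CM$ by \eqref{Bbound}. Lemma~\ref{energy} therefore applies to both $U$ and $U'$, with $CM$ in place of $M$.

\medskip\noindent\underline{\textit{Recovering the norm.}} Let $e_t=(U_t-U_{t+1})-(U'_t+U'_{t+1})$. Using \eqref{link} for both $P$ and $K$, we find
\[
e_t=(\delta^{-1}-1)U'_{t+1}+\delta^{t/2}\bigl((\delta^{-1/2}-1)G^0_{t+1}-(1-\sqrt\delta)F^0_{t+1}\bigr).
\]
The numbers $\delta^{-1}-1$, $\delta^{-1/2}-1$, and $1-\sqrt\delta$ are at most $C\theta$, and $\theta^2H\le B$. So Lemma~\ref{energy} and \eqref{Bbound} give $H[e_t]\le CA^4M\lambda^{2t}$. Now write
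\begin{align*}
2U_t&=(U_t+U_{t+1})+(U'_t+U'_{t+1})+e_t,\\
2U'_t&=(U'_t-U'_{t+1})+(U_t-U_{t+1})-e_t .
\end{align*}
Apply the form $L$ to the first line and the form $W$ to the second. Lemma~\ref{energy} and the bounds $L,W\le4H$ yield $L[U_t]+W[U'_t]\le CA^4M\lambda^{2t}$. By \eqref{norm}, this is the required estimate.
\end{proof}

\subsubsection{Step 5}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (3) is Lemma~\ref{betalemma}(b). The lower bounds, with the factor $1/2$ when $\beta=\sqrt\delta$, were proved in Step 2. Only the upper bounds remain.

\medskip\noindent\underline{\textit{Part (1).}} Let $\lambda$ be as in Proposition~\ref{key}. If $y$ has position $j^*$, then $\pi(y)\ge1/n$, and so $d(y,s)\le CA^2\lambda^s$ for all $s$. For any other $y$, let $\tau$ be the first time the position is $j^*$. The strong Markov property gives
\[
d(y,t)\le\mathbb P_y(\tau>t)+CA^2\lambda^t\,\mathbb E_y[\lambda^{-\tau};\tau\le t].
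\]
By Lemma~\ref{tail}(a), each event $kn\le\tau<(k+1)n$ contributes at most $C$ to the expectation. Hence $d(y,t)\le CA^2(1+t/n)\lambda^t$. Now choose
\[
\lambda=\min\Bigl\{1,\ \beta\Bigl(1+\frac1{n+t}\Bigr)\Bigr\}.
\]
Then $\lambda^t\le e\beta^t$. If $\lambda=1$, then $A=1$. Otherwise $\eta\ge1/(n+t+1)$. In both cases $A\le C(1+t/n)$, which proves (1).

\medskip\noindent\underline{\textit{Part (2).}} Constants now depend only on $a$, and $n$ is large. Since $\gamma(a)<a$, part (3) allows us to take $\lambda=\beta$ in Proposition~\ref{key}, with $A\le C$. To remove the remaining factor $1+t/n$, we cut the path in half.

Let $\beta_1=\beta(\lfloor n/2\rfloor+1,\theta)$. By part (3), $n(1-\beta_1)\to2\gamma(a/2)$. This exceeds $\gamma(a)$, because $\gamma(s)/s$ is nonincreasing in $s$ and strictly decreasing beyond $\varpi/4$. So there is a constant $c>0$ with
\begin{equation}\label{faster}
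(\beta_1/\beta)^n\le e^{-2c}.
\end{equation}

Put $z=\lceil n/2\rceil$, $I_1=\{1,\dots,z\}$, and $I_2=\{z+1,\dots,n\}$. Let $P_1$ be the sampler in which every move between $I_1$ and $I_2$ is rejected. On each half it is the sampler for $\pi$ conditioned on that half, and this conditioned probability is unimodal. Let $\Pi$ be the matrix whose rows all equal $\tp$. Let $\Pi_1$ be the matrix whose row $x$ is $\tp$ conditioned on the half containing $x$. Define
\[
S=P^n-\Pi,\qquad S_1=P_1^n-\Pi_1 .
\]
For $k\ge1$ we have $S^k=P^{nk}-\Pi$ and $S_1^k=P_1^{nk}-\Pi_1$. Part (1), applied to the two halves, and \eqref{faster} show that for every signed measure $\nu$ and every $k\ge0$,
\begin{equation}\label{halves}
\|\nu S_1^k\|\le Ce^{-ck}\beta^{nk}\|\nu\| .
\end{equation}

Let $q(x)=\|S(x,\cdot)-S_1(x,\cdot)\|$, so that $q\le2$. The matrices $P$ and $P_1$ differ only in the rows $(+1,z)$ and $(-1,z+1)$, and $\sum_x\tp(x)\|P(x,\cdot)-P_1(x,\cdot)\|\le\pi(z)$. Since $P^n-P_1^n=\sum_{i<n}P^i(P-P_1)P_1^{n-1-i}$ and $\tp P=\tp$, the corresponding average for $P^n-P_1^n$ is at most $n\pi(z)$. For $\Pi-\Pi_1$ it equals $2\pi(I_1)\pi(I_2)$. This is at most $2n\pi(z)$, because $\pi\le\pi(z)$ on one of the halves. Therefore
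\begin{equation}\label{q}
\sum_x\tp(x)q(x)^2\le6\min\{1,n\pi(z)\}.
\end{equation}

Suppose first that $\pi(y)\ge\pi(z)$. The right side of \eqref{q} is then at most $6/M$, with $M$ as in Proposition~\ref{key}. That proposition and the Cauchy-Schwarz inequality give, for $i\ge1$,
\[
\|1_yS^i(S-S_1)\|\le\sum_x|S^i(y,x)|\,q(x)\le4\delta^{ni/2}+C\sqrt M\beta^{ni}\sqrt{6/M}\le C\beta^{ni}.
\]
The final bound also holds for $i=0$. Combining it with \eqref{halves} and the identity
\[
S^k=S_1^k+\sum_{i=0}^{k-1}S^i(S-S_1)S_1^{k-1-i},
\]
we obtain $d(y,nk)\le C\beta^{nk}$. Since $d(y,t)$ is nonincreasing in $t$, it follows that $d(y,t)\le C\beta^t$ for all $t$.

Suppose finally that $\pi(y)<\pi(z)$. Let $\tau$ be the first time the position lies in $\{j:\pi(j)\ge\pi(z)\}$. This set is an interval containing $z$ and $j^*$, and it leaves at most $\lfloor n/2\rfloor$ positions on either side. So Lemma~\ref{tail}(a) gives $\mathbb P_y(\tau\ge s)\le C\beta_1^s$. By \eqref{faster}, $\mathbb E_y[\beta^{-\tau}]\le C$. Hence
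\[
d(y,t)\le\mathbb P_y(\tau>t)+C\beta^t\,\mathbb E_y[\beta^{-\tau}]\le C\beta^t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Lemma~\ref{betalemma}(c) gives $\beta\le1-\gamma/n<e^{-\gamma/n}$. For $n\ge n_0$, the upper bound follows from part (2) of Theorem~\ref{main}, since $1>\varpi/4$. For each of the finitely many $n<n_0$, the strict inequality absorbs the polynomial factor in part (1). The converse follows from parts (2) and (3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
Passing to a subsequence, assume $n\theta_n\to a\in[0,\infty]$. If $0<a<\infty$, then $n(1-\beta)\to\gamma(a)$. The function $\gamma$ has maximum value $\varpi/4$, attained only at $a=\varpi/4$. If $a=0$, then $n(1-\beta)\le2n\theta_n\to0$.

Suppose $a=\infty$. For fixed $\lambda$, the form \eqref{form} is nonincreasing in $\theta$. For large $n$ we have $\theta_n\ge1/n$ and $\beta(n,1/n)>\sqrt{1-2/n}$. For $\lambda$ slightly below $\beta(n,1/n)$, the inequality $T_{n-1}(\lambda)\ge0$ fails at $\theta=1/n$, so it also fails at $\theta_n$. By Lemma~\ref{betalemma}(a), $\beta(n,\theta_n)\ge\beta(n,1/n)$. Thus $\limsup n(1-\beta(n,\theta_n))\le\gamma(1)<\varpi/4$.
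\end{proof}

\subsection{Convergence in the $l^2$ Norm}

Proposition~\ref{key} also answers the $l^2$ question of \cite{HL2026} in the worst case. For $0<p\le1/n$ and $0<\zeta<1$, let $t_2(n,p,\zeta)$ be the least $t$ such that $\|P^t(y,\cdot)-\tp\|_2\le\zeta$ for every state $y$ and every unimodal $\pi$ with $\min_j\pi(j)\ge p$.

\begin{theorem}\label{ltwo}
Suppose $\theta=a/n$ with $a>\varpi/4$, and $0<\zeta<1$. There are constants $C$ and $n_0$, depending only on $a$ and $\zeta$, such that for all $n\ge n_0$ and $0<p\le1/n$,
\[
\left|\,t_2(n,p,\zeta)-\max\left\{\frac{\ln n}{\ln(1/\delta)},\ \frac{\ln(1/(np))}{2\ln(1/\beta)}\right\}\right|\le Cn .
\]
In particular, uniformly in $p$,
\[
t_2(n,p,\zeta)\sim\frac n2\max\left\{\frac{\ln n}{a},\ \frac{\ln(1/(np))}{\gamma(a)}\right\}.
\]
\end{theorem}

\begin{proof}
Both $\ln(1/\delta)$ and $\ln(1/\beta)$ are of order $1/n$. For $t\ge2n$, Lemma~\ref{noflip} shows that $K^t(y,\cdot)$ is a mixture of the measures $K^s(o,\cdot)$. Since $K$ does not increase $\|\cdot\|_2$, we get $\|K^t(y,\cdot)-\tp\|_2\le\tp(o)^{-1/2}\le\sqrt{2n}$. Proposition~\ref{key}, with $\lambda=\beta$ and $A\le C$, then gives
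\[
\|P^t(y,\cdot)-\tp\|_2\le\sqrt{2n}\,\delta^{t/2}+\frac{C\beta^t}{\sqrt{np}}\qquad(t\ge2n).
\]
This proves the upper bound on $t_2$.

For the lower bound, first take $\pi$ uniform. The average over $y$ of $\|P^t(y,\cdot)-\tp\|_2^2$ is the sum of the squares of the entries of $P^t-\Pi$. By Schur's inequality, this is at least the sum of the squared moduli of the eigenvalues. By \eqref{det} and the inequality between arithmetic and geometric means,
\[
\max_y\|P^t(y,\cdot)-\tp\|_2^2\ge\sum_i|\xi_i|^{2t}\ge(2n-2)\delta^t\ge n\delta^t .
\]
Hence $t_2\ge\ln n/\ln(1/\delta)$.

Next take $\pi$ as in \eqref{spike} and $y$ as in Lemma~\ref{tail}(b). The positions below $n$ have stationary probability at most $np$, and they have probability at least $\beta^t$ at time $t$. The Cauchy-Schwarz inequality gives
\[
\|P^t(y,\cdot)-\tp\|_2\ge\frac{\beta^t-np}{\sqrt{np}}\ge\frac{\beta^t}{\sqrt{np}}-1 .
\]
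Hence $t_2\ge\ln(1/(4np))/(2\ln(1/\beta))$. The last assertion follows from part (3) of Theorem~\ref{main}.
\end{proof}

\Note For $\theta=1/n$ and $p=n^{-b}$ with $b\ge1$, the theorem gives
\[
t_2\sim\tfrac12\max\{1,(b-1)/\gamma(1)\}\,n\ln n .
\]
So the uniform distribution is asymptotically slowest in $l^2$ exactly when $b\le1+\gamma(1)=1.68097\ldots$. Letting $p\to0$ shows that the $l^2$ mixing time of unimodal probabilities has no bound in terms of $n$ alone.

\section{Conclusion and Questions for Further Study}\label{conclusion}

For $\theta=1/n$, one bound $Ce^{-\gamma t/n}$ serves for all unimodal underlying probabilities, and $\gamma=0.68097\ldots$ is the best exponent. The slowest examples have a long flat tail leading to a sharp peak at one end. Lowering the flip probability to $\varpi/(4n)$ raises the exponent to $\varpi/4$, and no choice of $\theta\le1/3$ does better asymptotically.

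Three questions remain. First, when $n\theta\le\varpi/4$ our upper and lower bounds have the same exponential rate but differ by a factor of order $(1+t/n)^3$. We do not know the correct power. Second, we have not computed the constant $C$ in Corollary~\ref{cor1}. Does $e^{\gamma c'}d_n(\lfloor c'n\rfloor)$ converge when $n\to\infty$ and then $c'\to\infty$, and is the limit given by the examples \eqref{spike}? Third, Lemma~\ref{wave} holds for every positive $\pi$, whereas Lemma~\ref{positive} needs unimodality. It would be interesting to find the exact worst-case rate for a natural class of multimodal probabilities.

\section{Acknowledgments}

The questions answered here were posed in \cite{HL2026}. The use of a most likely state as a basepoint is due to Hildebrand \cite{Hildebrand2002}, and its mean return time is also used in \cite{HL2026}. The link between persistent random walks and damped wave equations goes back to Goldstein \cite{Goldstein1951} and Kac \cite{Kac1974}. Supplementing an energy with a second functional, as in Lemma~\ref{energy}, is a standard device for damped waves and in hypocoercivity \cite{Villani2009}. The $n\ln n$ obstruction in $l^2$ for uniform $\pi$ was found in \cite{DHN2000}.

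\end{document}
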